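# Two Grids Suffice for Guessing Rectangles in $[0,1]^2$ within Error $O(1/m^{2/3})$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rectangle, Membership Query, Grid, Dispersion

**Abstract.** Ohtsuki, Minato and Ozawa proved that an unknown axis parallel rectangle in $[0,1]^2$ can be guessed, up to an area of $O(1/m^{2/3})$, from $m$ sample points fixed in advance. We give a simpler proof. The sample consists of one uniform grid and its mirror image, and the error is at most $4(2/m)^{2/3}$ for every $m\ge 1$.

## 1. Introduction

This note concerns the question below.

"If $m$ points of $[0,1]^2$ are chosen in advance, and we are told which of them lie in a hidden axis parallel rectangle, how accurately can the rectangle be recovered?"

In the language of learning theory, this is 1-stage (non-adaptive) learning with membership queries. OHTSUKI *et al.* (2000) showed that the worst error can be made $O(1/m^{2/3})$. Our purpose is to prove their theorem more simply.

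The difficulty lies in placing the points so that every rectangle of large area contains one, whatever its proportions. Several ways of doing this are known.

OHTSUKI *et al.* (2000) put the points on about $m^{1/3}$ lines in each direction, with a density that changes from line to line. They locate a side of an empty rectangle on an arithmetic scale or on a harmonic scale, and treat the two cases separately.

The same task is studied under the name "dispersion" (see ROTE and TICHY, 1996). The simplest earlier solution that we know is Theorem 2 of DUMITRESCU and JIANG (2013). It uses the van der Corput set, which is defined by reversing binary digits. The proof selects a longest dyadic interval in one side of an empty rectangle, and shows that the points with a coordinate in this interval are indexed by a residue class. KRIEG (2018) uses a sparse grid instead, which in the plane is a union of logarithmically many product grids, one for each dyadic shape. Both constructions give better rates than $1/m^{2/3}$ (see Sec. 3 for the first).

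Each of these proofs has to find, among many scales, the one that fits the given rectangle. We observe that the theorem does not need this step. A rectangle in $[0,1]^2$ with area greater than $d^2$ has its longer side greater than $d$ and its shorter side greater than $d^2$. So a single grid, laid down in both orientations, meets all such rectangles.

Our sample can be seen as a two-term analogue of a sparse grid. It can also be seen as a square mesh with points placed along its lines, and HAR-PELED and JONES (2020) use that idea, with many levels of density, to stab convex bodies. The passage from empty rectangles to the error of the guess is the usual argument with four strips, as in BLUMER *et al.* (1989) and OHTSUKI *et al.* (2000). We write it out, so that the proof depends on no cited result.

The model is that of OHTSUKI *et al.* (2000). Put

$$\mathscr P=\{[a_1,a_2]\times[b_1,b_2];\ 0\le a_1\le a_2\le 1,\ 0\le b_1\le b_2\le 1\}.$$

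A 1-stage algorithm $\mathscr A$ fixes at most $m$ sample points in $[0,1]^2$, learns which of them belong to the unknown $c\in\mathscr P$, and returns a hypothesis $\mathscr A(c,m)$. No randomness is used. We write $\triangle$ for the symmetric difference.

**Definition 1**

$$e_{\mathscr A}(m)=\sup_{c\in\mathscr P}\ area\bigl(c\,\triangle\,\mathscr A(c,m)\bigr),\qquad e_{\mathscr P}(m)=\inf_{\mathscr A}\ e_{\mathscr A}(m),$$

*where the infimum is taken over all 1-stage algorithms.* □

For example, a square grid of $m$ points misses a strip of area about $1/m^{1/2}$ between two neighbouring columns. The next section replaces it with two oblong grids.

## 2. A Two-Grid Sampling Method for Guessing Rectangles in $[0,1]^2$

The sample and the algorithm are both described within the proof.

**Theorem 1** *For every positive integer $m$ we have $e_{\mathscr P}(m)\le 4(2/m)^{2/3}$. In particular, $e_{\mathscr P}(m)=O(1/m^{2/3})$.*

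**⟨Proof⟩**

For $t>0$ let $L(t)=\{t,2t,3t,\dots\}\cap[0,1]$. This set has at most $1/t$ elements, and it meets every subinterval of $[0,1]$ longer than $t$. Intervals may be open, closed or half-open, and $|I|$ denotes the length of $I$.

Put $d=(2/m)^{1/3}$ and

$$S=\bigl(L(d)\times L(d^2)\bigr)\ \cup\ \bigl(L(d^2)\times L(d)\bigr).$$

Then $S$ has at most $2/d^3=m$ points (see Fig. 1). The algorithm samples $S$ and returns the smallest $h\in\mathscr P$ containing $c\cap S$. If $c\cap S$ is empty, it returns $h=\{(0,0)\}$.

```
• • • • • • • • •
    •     •     •
    •     •     •
• • • • • • • • •
    •     •     •
    •     •     •
• • • • • • • • •
    •     •     •
    •     •     •
```

Fig. 1. The set $S$ for $m=54$ ($d=1/3$).

We need one property of $S$.

(\*) *If $I,J\subset[0,1]$ are intervals with $|I|\,|J|>d^2$, then $I\times J$ meets $S$.*

Since $S$ is symmetric in the two coordinates, we may assume $|I|\ge|J|$. Then $|I|>d$. Also $|J|>d^2$, because $|I|\le1$. Hence $I$ meets $L(d)$ and $J$ meets $L(d^2)$, which proves (\*).

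If $c\cap S$ is empty, the error equals $area(c)$, and this is at most $d^2$ by (\*).

Otherwise $h=[x_1,x_2]\times[y_1,y_2]$ is contained in $c$. So $c\,\triangle\,h$ is the union of the four parts of $c$ given by

$$x<x_1,\qquad x>x_2,\qquad y<y_1,\qquad y>y_2 .$$

Each part is a product of two intervals, and it misses $S$ because $c\cap S\subset h$. By (\*), each has area at most $d^2$. Therefore $area(c\,\triangle\,h)\le 4d^2=4(2/m)^{2/3}$. □

## 3. Conclusion

Two uniform grids are enough to prove $e_{\mathscr P}(m)=O(1/m^{2/3})$. The simplification loses nothing in the constant. Our bound is less than $6.35/m^{2/3}$ for all $m\ge1$, whereas the parameters of OHTSUKI *et al.* (2000) give about $8/m^{2/3}$ for large $m$.

That paper ends by asking for a sharper estimate and for an extension to $[0,1]^n$. Both follow from known results on dispersion, and we record them without claiming them as new.

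1. The exponent $2/3$ is not the best possible. DUMITRESCU and JIANG (2013, Theorem 2) give $m$ points in $[0,1]^2$ such that every open axis parallel rectangle in the square that avoids them has area less than $4/m$. Using this in place of (\*) gives $e_{\mathscr P}(m)\le 16/m$, at the cost of the dyadic argument described in Sec. 1.

2. For each $n\ge2$, their Theorem 3 gives $m$ points in $[0,1]^n$ such that every open axis parallel box in the cube that avoids them has volume less than $C_n/m$, where $C_n$ depends only on $n$. The last step of our proof, with $2n$ parts instead of four, then bounds the error for boxes by $2nC_n/m$.

## REFERENCES

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989) Learnability and the Vapnik-Chervonenkis dimension, *Journal of the ACM*, **36**, No. 4, 929–965.

DUMITRESCU, A. and JIANG, M. (2013) On the largest empty axis-parallel box amidst $n$ points, *Algorithmica*, **66**, No. 2, 225–248. (Theorem numbers refer to arXiv:0909.3127.)

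HAR-PELED, S. and JONES, M. (2020) A note on stabbing convex bodies with points, lines, and flats, arXiv:2007.09874.

KRIEG, D. (2018) On the dispersion of sparse grids, *Journal of Complexity*, **45**, 115–119; arXiv:1709.02983.

OHTSUKI, M., MINATO, A. and OZAWA, S. (2000) A good sampling method for guessing rectangles in $[0,1]^2$, *Forma*, **15**, 339–345.

ROTE, G. and TICHY, R. F. (1996) Quasi-Monte Carlo methods and the dispersion of point sequences, *Mathematical and Computer Modelling*, **23**, No. 8–9, 9–23.
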